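# THE STOPPING TIME OF STEEPEST DESCENT UNDER STAR-COCOERCIVITY IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ have an $L$-Lipschitz gradient and a unique minimizer $x_*\in\mathbb R^n$, and let $(\nabla f(x),x-x_*)\ge\mu\|\nabla f(x)\|^2$. The gradient flow started within distance $C$ of $x_*$ is known to reach $\|\nabla f\|\le\delta$ by the time $C^2/(\mu\delta^2)$. We determine the worst-case time, up to absolute factors, for every $n$ and all sufficiently small $\delta$. For fixed $L,\mu,C$ its order is $\delta^{-1}$, $\delta^{-3/2}$, $\delta^{-2}/\ln(1/\delta)$ and $\delta^{-2}$ for $n=1$, $2$, $3$ and $n\ge4$, respectively. The same holds for the gradient method with a constant step not exceeding $\min\{1/L,\mu\}$. The proof also gives a sharp quantitative Sard theorem for functions of two variables with a Lipschitz gradient.

**Key words.** Unconstrained minimization, steepest descent, stopping criterion, star-cocoercivity, near-critical values.

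**AMS subject classifications.** 65K05, 90C26, 58K05

## 1. Introduction

Suppose that a function $f:\mathbb R^n\to\mathbb R$ with

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad x,y\in\mathbb R^n, \tag{1}$$

is minimized by steepest descent from a point $x(0)=x_0$. We treat the continuous and the discrete process together:

$$\frac{dx}{dt}=-\nabla f(x)\quad(h=0),\qquad x(t+h)=x(t)-h\nabla f(x(t))\quad(h>0). \tag{2}$$

For $h>0$ we take $x(t)$ constant on each interval $[kh,(k+1)h)$ and call the times $kh$ *nodes*. For $h=0$ every time is a node. The *stopping time* is

$$T=\min\{t\ge0:\ \|\nabla f(x(t))\|\le\delta\},$$

so that the discrete process makes $T/h$ iterations.

In their study of singular problems, Zhuzhunashvili and Tvalodze [18] estimate $T$ by means of the condition

$$(\nabla f(x),x-x_*)\ge\mu\|\nabla f(x)\|^2\quad\text{whenever } f(x)\le f(x_0), \tag{A3}$$

where $x_*$ is the minimizer and $\mu>0$. We keep their label. The condition is now called star-cocoercivity; see, e.g., [9]. For $\|x_0-x_*\|\le C$ and exact computations, Lemma 4 of [18] gives

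$$T\le \frac{C^2}{\mu\delta^2}. \tag{3}$$

Convex functions satisfy (A3) with $\mu=1/L$, but their gradient flows stop by the much earlier time $C/\delta$; see [3]. This raises the question of how much time (A3) really allows.

The answer depends on the dimension. We consider two cases, assuming (1) in both.

**(I)** The minimizer $x_*$ is unique, (A3) holds, $\|x_0-x_*\|\le C$, and $0\le h\le\min\{1/L,\mu\}$.

**(II)** The trajectory stays in a ball of radius $C$, and $0\le h\le1/L$.

Put $R=LC/\delta$ and define two functions of $R$:

| | $n=1$ | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|---|
| $\Theta_n(R)$ | $R$ | $R^{3/2}$ | $R^2/\ln R$ | $R^2$ |
| $\Phi_n(R)$ | $R$ | $R^2/\ln^2R$ | $R^2$ | $R^2$ |

We write $a\lesssim b$ if $a\le cb$ with an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Theorems 1 and 2 show that there is an absolute constant $c_0>0$ for which the suprema over $f$ and $x_0$ satisfy

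$$\sup T\asymp\min\Big\{\frac{C^2}{\mu\delta^2},\ \frac{\Theta_n(R)}{L}\Big\}\quad\text{in case (I), if }\delta\le c_0C\min\{L,1/\mu\}, \tag{4}$$

$$\sup T\asymp\frac{\Phi_n(R)}{L}\quad\text{in case (II), if }\delta\le c_0CL. \tag{5}$$

The two cases are linked by the identity $\Theta_n=R\sqrt{\Phi_{n-1}}$, $n\ge2$. Both halves of the proof pass from case (II) in dimension $n-1$ to case (I) in dimension $n$.

We place the origin at $x_*$ in case (I) and at the centre of the ball in case (II). Replacing $f(x)$ by $L\delta^{-2}f(\delta x/L)$ multiplies $T$, $h$ and $\mu$ by $L$. Hence in the proofs we may take

$$L=\delta=1,\qquad C=R. \tag{6}$$

## 2. Upper Estimates for the Stopping Time

Call a finite sequence $p_1,\dots,p_N$ in $\mathbb R^n$ *spread* if

$$\|p_i-p_j\|^2\ge|i-j|\quad\text{for all } i,j.$$

Every subsequence of a spread sequence is spread. Let $N_n(R)$ be the greatest length of a spread sequence in the ball $\|x\|\le R$. Let $N_n^{\downarrow}(R)$ be the greatest length under the additional requirement $\|p_1\|\ge\dots\ge\|p_N\|$. Clearly,

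$$N_n^{\downarrow}(R)\le N_n(R)\le4R^2+1,\qquad N_1(R)\le2R+1. \tag{7}$$

**Lemma 1.** *Let $L=1$ and $\sigma>0$. Suppose that $\|\nabla f(q_i)\|\le\sigma$ and $f(q_i)-f(q_{i+1})\ge\sigma^2$ for all $i$. Then the sequence $2q_i/\sigma$ is spread.*

*Proof.* For $i<j$, condition (1) gives

$$\sigma^2(j-i)\le f(q_i)-f(q_j)\le\sigma\|q_i-q_j\|+\tfrac12\|q_i-q_j\|^2\le\tfrac12\sigma^2+\|q_i-q_j\|^2 .$$

Thus $\|q_i-q_j\|^2\ge\sigma^2(j-i)/2$. □

In the plane, a comparison of areas yields only $N_2(R)\lesssim R^2$. The next lemma gains two logarithms by counting the empty space that a spread sequence must leave at every scale.

**Lemma 2.** *For $R\ge2$ we have $N_2(R)\lesssim R^2/\ln^2R$.*

*Proof.* For a spread sequence $p_1,\dots,p_N$ in the plane put $d(x)=\min_i\|x-p_i\|$. For $k=0,1,\dots$ let

$$A_k=\inf\ \frac{\operatorname{area}\{d\le2^k\}}{N},$$

where the infimum is taken over all spread sequences of all lengths. The open discs of radius $1/2$ about the $p_i$ are disjoint, so $A_0\ge\pi/4$.

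Fix a sequence and a number $k$. Cut $\{1,\dots,N\}$ into blocks of $4^k$ consecutive indices, the last block possibly being shorter. With a block $I$ associate the compactly supported Lipschitz function

$$u_I(x)=\max\Big\{0,\ \max_{1\le i\le N}\big(2\cdot4^k-\tfrac14\operatorname{dist}(i,I)-\|x-p_i\|^2\big)\Big\}.$$

We need three properties of these functions.

First, $u_I\ge4^k$ on the $2^k$-neighbourhood of $\{p_i:i\in I\}$, whose area is at least $A_k|I|$. Since $|I|\le4^k$,

$$\|u_I\|_{L^2}\ge4^k\sqrt{A_k|I|}\ge2^k\sqrt{A_k}\,|I|.$$

Second, let $i$ attain the inner maximum at $x$, and let $p_j$ be a point of the sequence nearest to $x$. Then

$$\|x-p_i\|^2\le d^2+\tfrac14|i-j|\le d^2+\tfrac14\|p_i-p_j\|^2\le d^2+\tfrac12\big(\|x-p_i\|^2+d^2\big).$$

Hence $\|x-p_i\|^2\le3d^2$, and $\|\nabla u_I\|\le4d$ almost everywhere.

Third, if $u_I(x)>0$, then some $i$ satisfies $\operatorname{dist}(i,I)<8\cdot4^k$ and $\|x-p_i\|^2<2\cdot4^k$. In particular, $d(x)\le2^{k+1}$. If $j$ plays the same role for a block $J$, then $|i-j|\le\|p_i-p_j\|^2<8\cdot4^k$, and so $\operatorname{dist}(I,J)<24\cdot4^k$. Thus at most 25 of the functions $u_I$ are positive at any point.

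Apply the planar Sobolev inequality $\|u\|_{L^2}\le\|\nabla u\|_{L^1}$ to each $u_I$ and add the results. We obtain

$$N\sqrt{A_k}\le100\int_{\{d\le2^{k+1}\}}2^{-k}d(x)\,dx .$$

For fixed $x$, the sum of $2^{-k}d(x)$ over those $k$ with $2^{k+1}\ge d(x)$ is at most 4. Summing over $k<l$ and taking the infimum over sequences, we find

$$A_l\ge\frac1{400}\sum_{k=0}^{l-1}\sqrt{A_k},\qquad l\ge1.$$

By induction, $\sqrt{A_l}\ge(l+1)/1600$.

Now let the sequence lie in a disc of radius $R$, and take $l=\lfloor\log_2R\rfloor$. The set $\{d\le2^l\}$ lies in a disc of radius $2R$, so $NA_l\le4\pi R^2$. □

**Lemma 3.** *For $n=2,3$ and $R\ge1$ we have $N_n^{\downarrow}(R)^2\le192\,R^2N_{n-1}(3R)$.*

*Proof.* Let $p_i=r_i\omega_i$, $1\le i\le N$, be spread, with $\|\omega_i\|=1$ and $R\ge r_1\ge\dots\ge r_N\ge0$. Put $a=2R/N$ and $v_i=r_i+ai$. Call $i$ *good* if $v_i\le v_j$ for all $j>i$.

The index $N$ is good, and the first good index minimizes $v$. If $i<i'$ are consecutive good indices, then $v_{i'}\le v_{i+1}\le v_i+a$. Since $v_N-v_1\ge a(N-1)-R$, there are at least $N-R/a=N/2$ good indices.

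Put $b=\lceil1/(2a^2)\rceil=\lceil N^2/(8R^2)\rceil$. By (7), $b\le N$. Hence some block of at most $b$ consecutive indices contains at least $b/4$ good ones. For good $i<j$ in this block,

$$(r_i-r_j)^2\le a^2(j-i)^2\le\tfrac12(j-i).$$

The identity $\|p_i-p_j\|^2=(r_i-r_j)^2+r_ir_j\|\omega_i-\omega_j\|^2$ therefore gives

$$2R^2\|\omega_i-\omega_j\|^2\ge j-i .$$

The unit sphere is covered by at most six caps, on each of which one coordinate has a fixed sign and modulus at least $1/2$. One cap contains at least $b/24$ of our vectors $\omega_i$. Deleting that coordinate reduces distances within the cap by a factor of at most 2. After multiplication by $3R$ we get a spread sequence in $\mathbb R^{n-1}$. Thus $b/24\le N_{n-1}(3R)$. □

**Theorem 1.** *Let $R=LC/\delta\ge2$. In case (I), inequality (3) holds and $T\lesssim\Theta_n(R)/L$. In case (II), $T\lesssim\Phi_n(R)/L$.*

*Proof.* Assume (6). Since $h\le1$, for nodes $t<t'$ we have

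$$f(x(t))-f(x(t'))\ge\frac12\int_t^{t'}\|\nabla f(x(\tau))\|^2d\tau. \tag{8}$$

In case (I), condition (A3) therefore holds along the trajectory. Together with $h\le\mu$ it gives

$$\|x(t)\|^2-\|x(t')\|^2\ge\mu\int_t^{t'}\|\nabla f(x(\tau))\|^2d\tau. \tag{9}$$

This proves (3) and shows that $\|x(t)\|$ does not increase. In both cases the trajectory lies in the ball $\|x\|\le R$, and $T<\infty$ by (8).

For $\sigma=2,4,8,\dots$ let $\tau_\sigma$ be the measure of the set

$$E_\sigma=\{t<T:\ \sigma/2<\|\nabla f(x(t))\|\le\sigma\},$$

so that $T=\sum\tau_\sigma$. We can choose at least $\tau_\sigma/9$ nodes in $E_\sigma$ in such a way that the part of $E_\sigma$ between consecutive chosen nodes has measure at least 8. For $h>0$, take every $\lceil8/h\rceil$-th node of $E_\sigma$, beginning with the first. For $h=0$, take $t_i\in E_\sigma$, $i\ge0$, for which the measure of $E_\sigma\cap[0,t_i]$ lies in $[9i,9i+1]$.

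By (8), the corresponding points satisfy the hypotheses of Lemma 1. Hence

$$\tau_\sigma\le9N_n^{\downarrow}(2R/\sigma)\ \text{ in case (I)},\qquad \tau_\sigma\le9N_n(2R/\sigma)\ \text{ in case (II)}. \tag{10}$$

The gradient norm varies by at most $2R$ on the ball. So at most four sets $E_\sigma$ with $\sigma>R$ are nonempty, and each has measure $\lesssim1$.

For $\sigma\le R$, estimate (7) and Lemmas 2 and 3 give

$$\tau_\sigma\lesssim\Theta_n(2R/\sigma)\lesssim\Theta_n(R)/\sigma$$

in case (I), and the same with $\Phi_n$ in case (II). It remains to sum over $\sigma$. □

**Remark 1.** Suppose, as in [18], that the trajectory is computed with error at most $\varepsilon_1$ and the gradient with error at most $C_{\nabla f}$. Put $\delta'=\delta-C_{\nabla f}-L\varepsilon_1$ and assume $0<\delta'\le LC/2$. The computed gradient has norm at most $\delta$ at the exact stopping time for $\delta'$. So Theorem 1, with $\delta'$ in place of $\delta$, also bounds the interval of numerical integration.

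## 3. Construction of Slow Trajectories

The simplest example lives in the plane. In polar coordinates and with $\beta=\sqrt R$ it is, apart from a small radial term and a correction near the origin,

$$\beta r+\beta^2\sin(\vartheta-r/\beta).$$

This function does not decrease along rays, and its radial derivative vanishes on the spiral $r=\beta\vartheta$. A trajectory held back by the spiral makes a number of turns of order $R/\beta$, each of length of order $R$.

In higher dimensions we replace the circle of directions by a much longer closed curve on the sphere. Lemma 1 shows that such a curve must be spread, up to a constant factor.

**Lemma 4.** *Let $m\in\{2,3\}$ and $k\ge3$. There is a simple closed polygon through the origin, made of edges of the lattice $\mathbb Z^m$, with the following properties. Its length is $\asymp3^k$. Its diameter is $\lesssim k3^{k/2}$ for $m=2$ and $\lesssim3^{k/2}$ for $m=3$. Any two of its lattice points $p,q$ are joined by an arc of length $\lesssim\|p-q\|^2$.*

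*Proof.* We first build open paths $P_j$. Each lies in a box $\prod_l[0,a_l]$ and runs from the origin to the opposite corner. The path $P_0$ is a single point.

Put $g_j=\lceil3^{j/2}\rceil$ and let $e=e_l$ be the coordinate vector with $l\equiv j+1\pmod m$. The path $P_{j+1}$ consists of five pieces placed end to end:

1. the path $P_j$;
2. a bridge of $g_j$ steps in the direction $e$;
3. a copy of $P_j$ with all coordinates except the $l$-th reflected;
4. a second bridge of $g_j$ steps in the direction $e$;
5. a translate of $P_j$.

The side $a_l$ becomes $3a_l+2g_j$, and the other sides do not change. Consequently, the sides of the box of $P_k$ are

$$\lesssim\sum_{j<k}3^{j/2+(k-j)/m},$$

which agrees with the stated bounds for the diameter. The lengths satisfy $|P_{j+1}|=3|P_j|+2g_j$, whence $\frac23\,3^j\le|P_j|\le4\cdot3^j$ for $j\ge1$.

We claim that the length $\ell$ of the subpath from a lattice point $p$ to a later one $q$ is at most $12\|p-q\|^2$. Assume this for $P_j$ and consider $P_{j+1}$.

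If the subpath contains a whole bridge, then $\|p-q\|\ge g_j$ and $\ell\le12\cdot3^j\le12g_j^2$. If it lies in one bridge, the claim is obvious. Otherwise it consists of a part of one copy of $P_j$, from $p'$ to $q'$, and of $t\ge0$ further steps in the direction $e$. If $t>0$, then $p'$ is the first point of the copy or $q'$ is the last, so $(q'-p',e)\ge0$. Thus for every $t\ge0$,

$$\|q-p\|^2=\|q'-p'+te\|^2\ge\|q'-p'\|^2+t^2\ge\ell/12. \tag{11}$$

This proves the claim.

To close $P_k$, put $g=\max\{g_k,a_1,\dots,a_m\}$. From the end of $P_k$ traverse the segments

$$ge_1,\quad ge_2,\quad-(a_1+2g)e_1,\quad-(a_2+g)e_2,\quad-a_3e_3\ \ (\text{if }m=3),\quad ge_1 .$$

The total length is $\asymp3^k$, and $3^k\le g^2$. Pairs of points in the union of $P_k$ with the first and last segments are covered by argument (11). Any other pair is either at distance at least $g$, or is joined by an arc monotone in every coordinate. Such an arc has length at most $\|p-q\|^2$. These estimates also show that the polygon is simple. □

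We shall use two classical facts about a nonempty closed set $S\subset\mathbb R^m$.

*The Whitney–Glaeser theorem* [8]. Suppose that a function $Z$ and a vector field $V$ on $S$ satisfy

$$|Z(y')-Z(y)-(V(y),y'-y)|\le K\|y'-y\|^2,\qquad\|V(y')-V(y)\|\le K\|y'-y\|.$$

Then $Z$ extends to a function on $\mathbb R^m$ whose gradient equals $V$ on $S$ and is $c(m)K$-Lipschitz.

*The regularized distance* [14, Ch. VI, Theorem 2]. Let $d$ be the distance to $S$. Outside $S$ there is a smooth function $\Delta$ with $\Delta\asymp d$, $\|\nabla\Delta\|\lesssim1$ and $\|\nabla^2\Delta\|\lesssim1/d$, the constants depending only on $m$.

Below, bounds on second derivatives are understood almost everywhere, and $\mathrm i$ is the imaginary unit.

**Lemma 5.** *For $m\in\{2,3\}$ and $k\ge3$ there are a number $B\ge1$ with $B\asymp3^k$, and functions $H:\mathbb R^m\to\mathbb C$, $w:\mathbb R^m\to[0,B]$ with Lipschitz gradients, such that*

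$$|H|\le B-w,\qquad\|\nabla H\|^2+\|\nabla w\|^2\lesssim1+w,\qquad\|\nabla^2H\|+\|\nabla^2w\|\lesssim1. \tag{12}$$

*We have $H=0$ and $w=B$ for $\|y\|\ge Q_0$, where $Q_0\lesssim\sqrt B\ln(2B)$ if $m=2$ and $Q_0\lesssim\sqrt B$ if $m=3$.*

*Moreover, for an absolute constant $w_0>0$, on the set $U=\{w<w_0\}$ we have $H=(B-w)e^{\mathrm is/B}$. Here $s$ is a smooth function, defined modulo $2\pi B$, which takes all values on $\{w=0\}$, and on $U$*

$$(\nabla s,\nabla w)=0,\qquad\tfrac12\le\|\nabla s\|\le2,\qquad\|\nabla w\|^2=4w,\qquad\|\nabla^2s\|\lesssim1. \tag{13}$$

*Proof.* Round every corner of the polygon of Lemma 4, within distance $1/4$ of the vertex, by a copy of one fixed smooth arc. We get a smooth closed curve $\Gamma$. Denote its length by $2\pi B$ and the distance to it by $d$.

Only finitely many local configurations occur. Hence there is an absolute $\rho\in(0,1/2)$ such that the nearest-point projection onto $\Gamma$ is smooth on $\{d<3\rho\}$, with uniformly bounded first and second derivatives. Let $s(y)$ be the arc-length parameter of the projection of $y$. For small $\rho$, relations (13) hold there with $d^2$ in place of $w$.

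Join $d^2$ to $\Delta^2$ by a smooth cut-off on $\rho\le d\le2\rho$. The resulting function $\widetilde w$ equals $d^2$ for $d\le\rho$ and satisfies $\widetilde w\asymp d^2$, $\|\nabla\widetilde w\|\lesssim d$, $\|\nabla^2\widetilde w\|\lesssim1$. Put $w=B\phi(\widetilde w/B)$, where $\phi$ is a fixed smooth nondecreasing function with $\phi(t)=t$ for $t\le1/2$ and $\phi(t)=1$ for $t\ge2$. Then

$$w\asymp\min\{d^2,B\},\qquad\|\nabla w\|^2\lesssim w,\qquad\|\nabla^2w\|\lesssim1 .$$

Also $w=d^2$ for $d\le\rho$, and $w<B$ only where $d\lesssim\sqrt B$. Choose $w_0$ so that $U\subset\{d<\rho\}$.

On $\{d\le\rho\}$ consider $Z=Be^{\mathrm is/B}$ and $V=\nabla Z$. Their real and imaginary parts satisfy the Whitney–Glaeser conditions with an absolute constant. For $\|y-y'\|\le\rho$ this follows from Taylor's formula in $\{d<3\rho\}$. For $\|y-y'\|>\rho$ it follows because $V$ is bounded, while $|Z(y)-Z(y')|$ is at most the distance along $\Gamma$ between the projections. That distance is $\lesssim\|y-y'\|^2$ by Lemma 4.

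So $Z$ extends to $\mathbb R^m$ with $\|\nabla^2Z\|\lesssim1$, and hence with $\|\nabla Z\|\lesssim1+d$. Finally, put

$$H=(B-w)\,\Pi(Z/B),\qquad\Pi(\zeta)=\frac{2\zeta}{1+|\zeta|^2}.$$

The map $\Pi$ has bounded derivatives, fixes the unit circle pointwise, and satisfies $|\Pi|\le1$. Where $w<B$ we have $\|\nabla Z\|^2\lesssim1+w\le2B$. The product rule now gives (12). The bounds for $Q_0$ follow from those for the diameter in Lemma 4. □

**Lemma 6.** *There are absolute constants $K\ge1$ and $\eta_0>0$ such that the following holds for process (2) with any step $\eta\in[0,\eta_0]$.*

*(a) Let $1\le\beta\le Q/4$ and $B=\beta^2$. Suppose either that $n=2$ and $Q/B$ is an integer, or that $n=m+1$, where $m$ and $B$ are as in Lemma 5 and $Q_0\le Q$. Then there is a function $G$ on $\mathbb R^n$, with a $K$-Lipschitz gradient and the unique minimizer $0$, such that*

$$(\nabla G(x),x)\ge\frac{Q}{K\beta}\|\nabla G(x)\|^2,\qquad x\in\mathbb R^n. \tag{14}$$

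*Along some trajectory starting on the sphere $\|x\|=Q$ we have $\|\nabla G\|\ge1/10$ for $t\le\beta Q/66$.*

*(b) For $m$ and $B$ as in Lemma 5, the function $G=\operatorname{Im}H+2w$ on $\mathbb R^m$ has a $K$-Lipschitz gradient. It has a trajectory that stays in the ball of radius $Q_0$ and satisfies $\|\nabla G\|\ge1/10$ for $t\le B/33$.*

*Proof.* The functions and initial points will not depend on $\eta$. Since Euler's method converges to the flow, it suffices to consider $\eta>0$. We prove (a) in three steps, writing $r=\|x\|$.

*Step 1: passage to the sphere.* For $n=m+1$, write $x=(x',x_n)$ and substitute the stereographic coordinates $y=Qx'/(r+x_n)$ into $H,w,s$. We keep the same letters for the resulting functions, which are constant on rays. For $x_n\le0$ we have $H=0$ and $w=B$, and we use these values on the negative $x_n$-axis as well.

For $x_n\ge0$, the gradients of the components of $y$ are orthogonal and have the common length $Q/(r+x_n)$. Their second derivatives are $\lesssim Q/r^2$. As $\sqrt B\le Q$, the estimates (12) remain valid for $r\ge Q/4$, and so does $\|\nabla^2s\|\lesssim1$ on $U=\{w<w_0\}$. In the part of $U$ where $Q/2\le r\le Q$ we have

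$$(\nabla s,\nabla w)=0,\qquad\tfrac14\le\|\nabla s\|\le4,\qquad\|\nabla w\|^2\ge w. \tag{15}$$

For $n=2$ we simply put $w=0$, $s=Q\vartheta$ and $H=Be^{\mathrm is/B}$, where $\vartheta$ is the polar angle. The function $H$ is single-valued because $Q/B$ is an integer, and the same estimates hold.

*Step 2: the function.* Let $\varepsilon=\min\{w_0/2,1/100\}$. For $r\ge Q/4$ put

$$F=\Big(\beta+\frac\varepsilon\beta\Big)r+\operatorname{Im}\big(He^{-\mathrm ir/\beta}\big)+2w .$$

Its radial derivative is $F_r=\beta+\varepsilon/\beta-\operatorname{Re}(He^{-\mathrm ir/\beta})/\beta$. Denote by $v$ the component of $\nabla F$ orthogonal to $x$. From (12) and $\beta\le r$ we obtain

$$\frac{\varepsilon+w}{\beta}\le F_r\le3\beta,\qquad\|v\|^2\lesssim1+w\lesssim\beta F_r,\qquad\|\nabla^2F\|\lesssim1,\qquad0\le F\lesssim\beta r .$$

Fix smooth nondecreasing functions $\chi$ and $\psi$ on $[0,\infty)$. Let $\chi=0$ on $[0,1/4]$ and $\chi=1$ on $[1/2,\infty)$. Let $\psi(t)=t^2$ near 0, let $\psi'>0$ on $(0,1/2)$, and let $\psi$ be constant on $[1/2,\infty)$. Define

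$$G=\chi(r/Q)\,F+\beta Q\,\psi(r/Q).$$

Then $\|\nabla^2G\|\lesssim1$, and $\nabla G=\nabla F$ for $r\ge Q/2$. For $x\ne0$,

$$G_r=\chi F_r+\chi'F/Q+\beta\psi'\ge\chi F_r,\qquad0<G_r\lesssim\beta r/Q .$$

Thus 0 is the only minimizer. Since $\chi=0$ for $r\le Q/4$,

$$\|\nabla G\|^2=G_r^2+\chi^2\|v\|^2\lesssim\frac{\beta r}{Q}\,G_r=\frac\beta Q(\nabla G,x).$$

This gives (14) for a suitable $K$. We require $\eta_0\le4/K$. Then $\eta\le Q/(K\beta)$, so $r$ does not increase along trajectories, as in (9).

*Step 3: the trajectory.* On $U$ introduce the phase $\varphi=r/\beta-s/B$. Then

$$F=(\beta+\varepsilon/\beta)r-(B-w)\sin\varphi+2w,$$

$$F_r=\beta(1-\cos\varphi)+\frac{\varepsilon+w\cos\varphi}{\beta},\qquad v=\Big(1-\frac wB\Big)\cos\varphi\,\nabla s+(2+\sin\varphi)\nabla w. \tag{16}$$

If $w\le\varepsilon$ and $Q/2\le r\le Q$, then $\|\nabla G\|\ge1/10$. Indeed, (15) gives $\|v\|\ge1/10$ when $\cos\varphi\ge1/2$, and otherwise $F_r\ge1/2$.

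Start at a point with $r=Q$, $w=0$ and $s=\beta Q$, so that $\varphi=0$. Along the trajectory we continue $s$ and $\varphi$ as real numbers. We show that a step from a point with $Q/2\le r\le Q$ preserves the inequalities

$$w\le\varepsilon,\qquad\varphi\ge0. \tag{17}$$

Mark values after the step by a plus sign. Since $F_r/r\le3/2$, for $\eta\le1/3$ we can write

$$x^+=(1-\eta F_r/r)(x-\eta'v),\qquad\eta\le\eta'\le2\eta .$$

As $v\perp x$, this gives $r^+\ge r-\eta F_r$. The values $w^+$ and $s^+$ may be computed at $x-\eta'v$. We have $\|v\|\lesssim1$, so for small $\eta_0$ the segment from $x$ to this point lies in $U\cap\{r\ge Q/2\}$. Taylor's formula, (15) and (16) yield

$$w^+\le(1-\eta)w+O(\eta^2),\qquad s^+=s-\eta'\Big(1-\frac wB\Big)\cos\varphi\,\|\nabla s\|^2+O(\eta^2), \tag{18}$$

with absolute constants. Decreasing $\eta_0$, we obtain $w^+\le\varepsilon$ and $|s^+-s|\le33\eta$. We also obtain $s-s^+\ge\eta/40$ whenever $\cos\varphi\ge1/2$. Further,

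$$\varphi^+\ge\big[\varphi-\eta(1-\cos\varphi)\big]+\frac{s-s^+-2\varepsilon\eta}{B}.$$

For $0\le\varphi\le1$ both terms on the right are nonnegative. For $\varphi>1$ their sum is at least $1-36\eta$, which is positive for small $\eta_0$. Thus (17) is preserved.

The inequality $\varphi\ge0$ means $r\ge s/\beta$, and at a node $t$ we have $s\ge\beta Q-33t$. By induction, $r\ge Q/2$ and (17) hold at all nodes $t\le\beta Q/66$. This proves (a).

For (b), put $\varphi=-s/B$. On $U$ the gradient of $G$ is the vector $v$ of (16), and (18) holds with $\eta'=\eta$. A trajectory starting at $w=s=0$ therefore keeps $w\le\varepsilon$ and $|s|\le33t$ at all times. For $t\le B/33$ we have $\cos\varphi\ge1/2$, and so $\|\nabla G\|\ge1/10$. □

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following properties. Let $n\ge1$ and $L,\mu,C>0$.*

*(a) If $0\le h\le\min\{1/L,\mu\}$ and $0<\delta\le c_0C\min\{L,1/\mu\}$, then there are $f$ and $x_0$ belonging to case (I), with (A3) valid on all of $\mathbb R^n$, for which*

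$$T\gtrsim\min\Big\{\frac{C^2}{\mu\delta^2},\ \frac{\Theta_n(R)}L\Big\}.$$

*(b) If $0\le h\le1/L$ and $0<\delta\le c_0CL$, then there are $f$ and $x_0$ belonging to case (II) for which $T\gtrsim\Phi_n(R)/L$.*

*Proof.* Assume (6). Then $R\ge1/c_0$, and in (a) also $R/\mu\ge1/c_0$. Put $\kappa=\min\{1,1/\mu\}$ in (a) and $\kappa=1$ in (b).

For $n=1$, take $f'(x)=\max\{-2,\min\{2,\kappa x\}\}$ and $x_0=R$. We have $xf'\ge(f')^2/\kappa$. The trajectory stays in $[0,R]$ and moves with speed 2 while $x\ge2/\kappa$. As $2/\kappa\le2c_0R$, we get $T\gtrsim R$, which proves both assertions.

For $n\ge2$, put $\theta=\min\{\eta_0,1/K\}$ and $Q=\theta R/20$. Given a function $G$ from Lemma 6, let

$$f(x)=\frac{400}{\theta}\,G\Big(\frac{\theta x}{20}\Big).$$

The gradient $\nabla f(x)=20\nabla G(\theta x/20)$ is 1-Lipschitz. In the variable $\theta x/20$, process (2) for $f$ becomes the process for $G$ with time $\theta t$ and step $\theta h\le\eta_0$. The inequality $\|\nabla G\|\ge1/10$ becomes $\|\nabla f\|\ge2$.

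To prove (a) for $n=2,3,4$, note that (14) gives (A3) for $f$ whenever $\beta\le R/(20K\mu)$. The available values of $B$ are $Q,Q/2,Q/3,\dots$ for $n=2$, and $B\asymp3^k$ for $n=3,4$. In both lists the ratios of neighbouring values are bounded. By the estimates for $Q_0$, when $c_0$ is small we can therefore meet this condition and all hypotheses of Lemma 6(a) with

$$\beta\asymp\min\Big\{\frac R\mu,\ \sqrt{\Phi_{n-1}(R)}\Big\}.$$

Then

$$T\ge\frac{\beta Q}{66\,\theta}=\frac{\beta R}{1320}\asymp\min\Big\{\frac{R^2}\mu,\ \Theta_n(R)\Big\}.$$

For $n>4$, add $\frac\kappa2(x_5^2+\dots+x_n^2)$ to the four-dimensional example and start with these coordinates equal to zero.

To prove (b) for $n=2,3$, apply Lemma 6(b) with $m=n$ and with $B\asymp\Phi_n(R)$ chosen so that $Q_0\le Q$. This gives $T\ge B/(33\theta)$. For $n>3$, let $f$ depend on three coordinates only. □

Theorems 1 and 2 together establish (4) and (5).

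**Remark 2.** In the range of (4), estimate (3) is of the correct order exactly when $\mu L\gtrsim\sqrt R$ for $n=2$, when $\mu L\gtrsim\ln R$ for $n=3$, and when $\mu L\gtrsim1$ for $n\ge4$. For the value $\mu=1/L$ inherited from convex functions, four is thus the first dimension in which (3) cannot be improved.

**Remark 3.** Let $\mu=1/L$, $n\ge2$ and $\delta\le c_0CL$ in case (I). The length of the trajectory up to the time $T$ is at least $\delta T$. Under (6) it is at most $\sum\sigma\tau_\sigma\lesssim\Theta_n(R)$, by (10), $\|\nabla f\|\le R$ and $\Theta_n(2R/\sigma)\lesssim\Theta_n(R)\sigma^{-3/2}$ for $\sigma\le R$. So the worst-case length has order $C\sqrt R$, $CR/\ln R$ and $CR$ for $n=2$, $3$ and $n\ge4$. By contrast, for quasiconvex functions the length of a gradient curve is bounded in terms of its diameter and the dimension [12].

## 4. A Connection Between the Stopping Time and Sard's Theorem

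For a function of two variables, condition (1) is the borderline smoothness in Sard's theorem. The critical values have measure zero by a theorem of Bates [1]. At this smoothness, however, Yomdin's estimates for near-critical values [16] give a bound on their measure that does not tend to zero with $\delta$. Lemmas 2 and 5 supply the exact rate.

**Corollary 1.** *Let $f:\mathbb R^2\to\mathbb R$ satisfy (1), and let $R=LC/\delta\ge2$. Then*

$$\operatorname{meas}\{f(x):\ \|x\|\le C,\ \|\nabla f(x)\|\le\delta\}\lesssim\frac{LC^2}{\ln^2R}.$$

*For every sufficiently large $R$ this order is attained by some $f$.*

*Proof.* Assume (6), and let $V$ be the measure of the compact set in question. Take its greatest element, then the greatest element that is smaller by at least 1, and so on. We obtain at least $V$ values. By Lemma 1 with $\sigma=1$, we have $V\le N_2(2R)$, and Lemma 2 applies.

Conversely, take $G$ from Lemma 6(b) with $m=2$, $Q_0\le R$ and $B\asymp R^2/\ln^2R$. On the curve $\Gamma$, the function $G/(2K)$ has gradient norm at most 1 and takes every value between $-B/(2K)$ and $B/(2K)$. □

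## 5. Concluding Remarks

The closest earlier results are estimate (3) from [18] and its discrete counterpart for star-cocoercive operators; see [9]. Both have order $\delta^{-2}$ in every dimension. We know of no earlier improvement under (1) and (A3), and of no earlier matching example in a fixed dimension.

Without (A3), the order $\delta^{-2}$ has been studied extensively. Cartis, Gould and Toint [6] showed that steepest descent can need almost $\delta^{-2}$ iterations already on the line, but their iterates escape to infinity. Carmon, Duchi, Hinder and Sidford [5] proved a lower bound of this order for all methods, in a dimension that grows as $\delta\to0$. Zhou, Liu and Suzuki [17] obtained one for first-order methods in every fixed dimension $n\ge7$. Other effects of dimension on gradient flows, for convex and related classes, are studied in [10, 13].

Several ingredients of our proofs have classical sources. Spiral valleys as obstacles to steepest descent go back to Curry [7]. Lemma 5 is a finite version of Whitney's function that is not constant on an arc of critical points [15]. The polygon of Lemma 4 is Peano's curve with gaps, and the recurrence for its sides is familiar from the layout of graphs in the plane [11]. Sobolev-space methods were applied to Sard's theorem in [2], among other works. The additions made here are the packing estimate of Lemma 2, the reduction of dimension in Lemma 3, and the travelling wave of Lemma 6 that makes this reduction sharp.

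Our results concern process (2) and not arbitrary algorithms; in low dimensions, other methods can be faster [4]. They are also worst-case results: the functions of Theorem 2 depend on $\delta$, and their derivatives of order three and higher are not controlled. We have not determined the stopping time under (A3) when such derivatives are bounded as well.
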